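# A short proof of Chi's sample size formula for positive false discovery rate control

Claude

*Autonomous unpublished manuscript*

**Abstract:** When many nulls are tested with Studentized statistics, a target positive false discovery rate (pFDR) can be met only if each null has enough observations. Chi determined the asymptotics of the required number for $t$ tests on general distributions, using a uniform form of exact large deviations. We give a short proof that needs no sharp estimate of any probability. Two crude exponential bounds identify the law of a single observation given a rejection. Moving the shift onto that observation then gives the exact limit of the ratio of rejection probabilities. The argument also removes the assumption that the critical values grow slowly, and it yields Chi's results for normal $t$ tests and for Studentized likelihood tests.

## 1. Introduction

The False Discovery Rate (2) is the expected fraction of true nulls among the rejected ones, the fraction being taken as 0 if nothing is rejected. The positive FDR, or pFDR (15), is the same expectation conditional on at least one rejection. If the test statistic has a bounded likelihood ratio, as the normal $t$ statistic does, no critical value can make the pFDR arbitrarily small. One has to collect more observations for each null.

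Chi (6) found how many are needed when the false nulls are close to the true ones. The central result, Theorem 4.1 of (6), concerns $t$ tests for a shift of a general distribution. It shows that the answer involves the whole cumulant generating function. Its proof, the only one we know of, has four stages. It analyzes the rate functions of the mean and variance estimates and locates the minimum of their weighted sum. It localizes the rejection event near that minimum by a covering argument. It applies a uniform version (5) of the Bahadur–Rao theorem (1). Finally, it lets the critical value grow by a diagonal argument, which is why the growth has to be "slow enough". When the mean and variance are estimated from the same sample, the answer is different (7). For large deviations in that setting, see (4, 14).

In this article we prove the theorem without any of these stages, and with no restriction on the growth rate. The tools are exponential tilting, dominated convergence, and the inequalities of Markov, Chebyshev and Jensen.

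### 1.1. Setup and basic approach

Let $F$ be a distribution with density $f$ and mean 0, and let $X_1,\dots,X_n,Y_1,\dots,Y_{2m}$ be iid $\sim F$. Put

$$\bar X=\frac1n\sum_{i=1}^nX_i,\qquad V_j=Y_{2j-1}-Y_{2j},\qquad S^2=\frac1{2m}\sum_{j=1}^mV_j^2 .$$

Each null is false with probability $\pi\in(0,1)$, independently of the others. Up to an unknown scale factor, the data for a true null are the above variables, and the data for a false null are the same variables shifted by $d>0$. A null is rejected if its estimated mean is at least $z$ times its estimated standard deviation. The integers $n,m\ge1$ and the number $z>0$ are given functions of $N=n+m$, with

$$m/N\to\rho\in(0,1),\qquad z\to\infty,\qquad\text{as }N\to\infty. \tag{1.1}$$

For $h\ge0$, define the event

$$A_h=\{X_1+\dots+X_n+h\ge nzS\}.$$

The rejection probabilities of a true and a false null are $P(A_0)$ and $P(A_{nd})$, so the pFDR is

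$$\alpha_*=\frac{1-\pi}{1-\pi+\pi P(A_{nd})/P(A_0)} .$$

The smallest $N$ with $\alpha_*\le\alpha$ is therefore

$$N_*=\min\left\{N:\frac{P(A_{nd})}{P(A_0)}\ge Q_{\alpha,\pi}\right\},\qquad Q_{\alpha,\pi}=\frac{(1-\alpha)(1-\pi)}{\alpha\pi}. \tag{1.2}$$

We take $0<\alpha<1-\pi$, so that $Q_{\alpha,\pi}>1$. For larger $\alpha$ every $N$ qualifies.

The starting point is that adding $h$ to the sum is the same as adding $h$ to $X_1$ alone. As a result, $P(A_h)/P(A_0)$ can be computed from conditional distributions of $X_1$. To find the limit of those distributions, estimates with an error factor $e^{o(n)}$ are enough.

Both ideas have a history. Comparing two probabilities by altering one step of a random walk comes from the ratio limit theorem of Chung and Erdős (8) and Neveu's proof of it (13). To do this for densities we use the common part of $f$ and a translate of $f$, as in the coupling of random walks (12). The convergence of one conditioned coordinate to a tilted law is the Gibbs conditioning principle (10), and the way we deduce it is a variant of Csiszár's argument (9). What we add is a direct exponential bound for the Studentized event, Lemma 2.2, and the observation that these classical devices then suffice.

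**Notation** Limits are taken as $N\to\infty$ unless stated otherwise. We write $E[\xi;A]$ for $E[\xi\mathbf 1_A]$, $\Lambda(t)=\ln Ee^{tX_1}$ and $\mathcal D=\{t:\Lambda(t)<\infty\}$. The density of $V_1$ is the even function $g(v)=\int f(y)f(y+v)\,dy$.

### 1.2. Outline of other sections

Section 2 proves the theorem on general $t$ tests from two lemmas. The normal case, Theorem 2.1 of (6), follows as an example. Section 3 obtains the result on likelihood tests, Theorem 5.1 of (6), from the same lemmas. Section 4 is a summary. The two lemmas are proved in Appendix A1, and the details for Section 3 are in Appendix A2. The results of (6) on $F$ tests and on random signal-noise ratios are separate computations with explicit series, and we do not revisit them.

## 2. Multiple *t*-tests for general distributions

### 2.1. Main results

**Theorem 2.1.** *Assume (1.1) and the following.*

a) *$\Lambda$ is finite near $0$, and $\Lambda(t)\to\infty$ as $t\uparrow\sup\mathcal D$.*

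b) *$g(x)\sim Cx^\lambda\zeta(1/x)$ as $x\downarrow0$, where $C>0$, $\lambda>-1$, and $\zeta\ge0$ is nondecreasing and slowly varying, that is, $\zeta(cy)/\zeta(y)\to1$ as $y\to\infty$ for each $c>0$.*

*Let $t_0$ be the positive root of*

$$t\Lambda'(t)=\frac{(1+\lambda)\rho}{1-\rho}. \tag{2.1}$$

*Then*

$$N_*\sim\frac1d\times\frac{\ln Q_{\alpha,\pi}}{(1-\rho)t_0},\qquad\text{as }d\downarrow0. \tag{2.2}$$

**Remark.** (1) On $[0,\sup\mathcal D)$, the function $t\Lambda'(t)$ is continuous and strictly increasing, and it vanishes at 0. By convexity it is at least $\Lambda(t)$. So $t_0$ exists, is unique, and is interior to $\mathcal D$. This is the only use of condition a).

(2) Theorem 4.1 of (6) assumes in addition that $z\to\infty$ slowly enough and that $g$ is continuous and bounded outside every neighborhood of 0. The remark following it suggests that (2.2) requires an upper bound on the growth of $z$. Theorem 2.1 shows that it does not.

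The theorem rests on the following ratio limit.

**Proposition 2.1.** *Under the conditions of Theorem 2.1, for every $h\ge0$,*

$$P(A_h)/P(A_0)\to e^{t_0h}.$$

Since $A_h$ increases with $h$, the same limit holds for $A_{h_N}$ whenever $h_N\to h$. The choice $h_N=nd_N$ with $Nd_N\to T$ gives Proposition 4.1 of (6).

### 2.2. Preliminaries

Put $\kappa=1+\lambda$ and $\nu=\Lambda'(t_0)>0$, so that (2.1) says $\kappa m/n\to t_0\nu$. Let $\tilde E$ denote expectation when the $X_i$ are iid with the tilted density $e^{t_0x-\Lambda(t_0)}f(x)$, whose mean is $\nu$. Note that $P(A_0)>0$ for every $N$, because $P(\bar X>0)>0$ and $P(S\le x)>0$ for all $x>0$.

The variance estimate enters through the nondecreasing function

$$\varphi(x)=E\exp\left\{\frac\kappa2-\frac{\kappa V_1^2}{4x^2}\right\},\qquad x>0 .$$

**Lemma 2.1.** *For each $c>0$, $\varphi(cx)/\varphi(x)\to c^\kappa$ as $x\downarrow0$. Moreover, there is $p>0$ such that $\varphi(cx)/\varphi(x)\le(2c)^p$ for all $c\ge1$ and $x>0$.*

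This is a case of Karamata's Abelian theorem (3), and we include its short proof. It is used only to obtain the next lemma.

**Lemma 2.2.** *Fix $h\ge0$. For all nonnegative Borel functions $\Phi$ of $(X_1,\dots,X_n)$,*

$$E[\Phi\mid A_h]\le e^{o(n)}\,\tilde E\Phi,$$

*where the $o(n)$ does not depend on $\Phi$.*

### 2.3. Proofs of the main results

*Proof of Proposition 2.1.* We first show that, for every $h\ge0$ and every bounded Borel function $b$,

$$E[b(X_1)\mid A_h]\to\tilde Eb(X_1). \tag{2.3}$$

Given $A_h$, the $X_i$ have a common distribution. So by Jensen's inequality and Lemma 2.2, for any real $s$,

$$\exp\{snE[b(X_1)\mid A_h]\}\le E\big[e^{s\sum_i b(X_i)}\,\big|\,A_h\big]\le e^{o(n)}\big[\tilde Ee^{sb(X_1)}\big]^n .$$

Thus any limit point $\ell$ of the left side of (2.3) satisfies $s\ell\le\ln\tilde Ee^{sb(X_1)}$ for all $s$. The two sides agree at $s=0$, so their derivatives agree there. This gives $\ell=\tilde Eb(X_1)$ and proves (2.3).

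Now let $\eta>0$ and $q(x)=\min\{f(x),f(x+\eta)\}$. Translation is continuous in $L^1$, so $\int q>0$ for all small $\eta$. For such $\eta$, put

$$a(x)=q(x)/f(x),\qquad b(x)=q(x-\eta)/f(x),$$

with $0/0=0$. Both functions take values in $[0,1]$. With $G(x)=P(x+X_2+\dots+X_n+h\ge nzS)$,

$$E[a(X_1);A_{h+\eta}]=\int q(x)G(x+\eta)\,dx=\int q(x-\eta)G(x)\,dx=E[b(X_1);A_h].$$

Hence, by (2.3),

$$\frac{P(A_{h+\eta})}{P(A_h)}=\frac{E[b(X_1)\mid A_h]}{E[a(X_1)\mid A_{h+\eta}]}\to\frac{\int q(x-\eta)e^{t_0x}\,dx}{\int q(x)e^{t_0x}\,dx}=e^{t_0\eta}.$$

This holds for all $h\ge0$ and all small $\eta$. To finish, divide $[0,h]$ into finitely many short steps and multiply the ratios. □

*Proof of Theorem 2.1.* Take $0<h_1<(\ln Q_{\alpha,\pi})/t_0<h_2$. By Proposition 2.1, there is $N_0$ such that

$$P(A_{h_1})/P(A_0)<Q_{\alpha,\pi}<P(A_{h_2})/P(A_0),\qquad N\ge N_0 .$$

So for $N\ge N_0$, the inequality in (1.2) fails if $nd\le h_1$ and holds if $nd\ge h_2$. For each $N<N_0$ it fails once $d$ is small, because $A_{nd}\downarrow A_0$ as $d\downarrow0$. Since $n\sim(1-\rho)N$, all limit points of $(1-\rho)N_*d$ as $d\downarrow0$ lie in $[h_1,h_2]$. Letting $h_1$ and $h_2$ tend to $(\ln Q_{\alpha,\pi})/t_0$ gives (2.2). □

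### 2.4. Example

**Example 2.1** (Normal distribution)**.** Because $z$ may grow arbitrarily fast, the result for the ordinary $t$ test is a special case. Let $F=N(0,1)$ and $m=n-1$, so that $\lambda=0$, $\rho=1/2$ and $t_0=1$. Then $\sqrt n(\bar X+d)/S$ is distributed as the ordinary $t$ statistic of $n$ normal observations with signal-noise ratio $d$.

The smallest pFDR over all rejection regions for this statistic is at most $\alpha$ exactly when $L_n(d)\ge Q_{\alpha,\pi}$, where $L_n(d)$ is the supremum of the ratio of the noncentral $t$ density to the central one. That ratio is increasing (11, Section 6.4), so

$$L_n(d)=\lim_{z\to\infty}\frac{P(\bar X+d\ge zS)}{P(\bar X\ge zS)}=\frac{E(\bar X+d)_+^m}{E(\bar X)_+^m}.$$

The second equality holds by dominated convergence, as $P(S\le x)/x^m$ is bounded and has a positive limit at 0. In particular, $L_n(d)\downarrow1$ as $d\downarrow0$.

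Given $h$, choose $z\ge n$ so large that the ratio of probabilities at $d=h/n$ is within $1/n$ of $L_n(h/n)$. Proposition 2.1, applied along $N=2n-1$, gives $L_n(h/n)\to e^h$. As in the proof of Theorem 2.1, the minimum sample size is then asymptotic to $(1/d)\ln Q_{\alpha,\pi}$. This is Theorem 2.1 of (6).

## 3. Multiple tests based on likelihoods

### 3.1. Setup

Let $P_\theta$, $\theta\in[0,1]$, be probability measures with densities $r_\theta$ with respect to $P_0$. Observations follow $P_0$ under a true null and $P_\theta$ under a false one. Let $X$ be the score at $\theta=0$. We assume that, for a constant $B$,

$$E_0X=0,\qquad|\ln r_\theta-\theta X|\le B\theta^2\quad P_0\text{-a.s.} \tag{3.1}$$

Both properties hold under Conditions 1–4 in Section 5.2 of (6). The second is Taylor's formula, since those conditions bound the second derivative of the log-likelihood.

In this section $X_i$ and $Y_j$ are the scores of $n+2m$ iid observations, and $f$, $g$ and $\Lambda$ refer to their distribution under $P_0$. A null is rejected on the event $A_0$. Accordingly, $N_*$ is now the smallest $N$ for which

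$$R_N(\theta):=P_\theta(A_0)/P_0(A_0)\ge Q_{\alpha,\pi}.$$

### 3.2. Main results

**Theorem 3.1.** *Assume (1.1), (3.1) and the following.*

a) *$X$ has a density $f$ that is bounded or symmetric. Put $K=\int yf(y)^2dy\big/\!\int f^2$ in the first case and $K=0$ in the second.*

b) *$g$ satisfies condition b) of Theorem 2.1.*

c) *$\Lambda$ is finite near $0$, and (2.1) has a root $t_0>0$ interior to $\mathcal D$.*

d) *For some $s,L>0$, $E_0[e^{s|Y_1+Y_2|}\mid V_1]\le Le^{L|V_1|}$ a.s.*

*If $\gamma:=(1-\rho)\Lambda'(t_0)+2\rho K$ is positive, then*

$$N_*\sim\frac1\theta\times\frac{\ln Q_{\alpha,\pi}}{\gamma},\qquad\text{as }\theta\downarrow0 .$$

**Remark.** This contains Theorem 5.1 of (6), whose formula presupposes that $t_0$ exists and that $\gamma>0$. Again, $z$ may grow at any rate.

The corresponding ratio limit is proved in Appendix A2.

**Proposition 3.1.** *Under the conditions of Theorem 3.1, if $\theta_N>0$ and $N\theta_N\to T\in[0,\infty)$, then $R_N(\theta_N)\to e^{\gamma T}$.*

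*Proof of Theorem 3.1.* By the proposition, $R_N(T/N)\to e^{\gamma T}$ uniformly for $T$ in bounded subsets of $(0,\infty)$. For fixed $N$, (3.1) and dominated convergence give $R_N(\theta)\to1$ as $\theta\downarrow0$. Let $0<T_1<(\ln Q_{\alpha,\pi})/\gamma<T_2$. It follows that for small $\theta$, $R_N(\theta)<Q_{\alpha,\pi}$ for all $N\le T_1/\theta$, while $R_N(\theta)>Q_{\alpha,\pi}$ for $N=\lceil T_2/\theta\rceil$. □

## 4. Summary

The minimum sample size for pFDR control depends on a ratio of two rejection probabilities, and the limit of this ratio can be found without finding the exact asymptotics of either. Given a rejection, each observation used for the mean has asymptotically an exponentially tilted law. The tilting parameter $t_0$ gives the constant for shift tests, and the tilted mean $\Lambda'(t_0)$ enters the constant for likelihood tests. Neither depends on how fast the critical value grows.

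The argument uses the independence of $\bar X$ and $S$. Apart from the normal case, it does not cover the statistic of (7), in which both come from one sample.

## Appendix: Mathematical Proofs

### A1. Proofs for general *t*-tests

*Proof of Lemma 2.1.* Choose $\delta>0$ such that, for $0<v\le\delta$,

$$g(v)\le2Cv^\lambda\zeta(1/v),\qquad0<\zeta(2/v)\le2^{\kappa/2}\zeta(1/v).$$

Iterating the second bound and using the monotonicity of $\zeta$ gives $\zeta(1/(xy))/\zeta(1/x)\le\max\{1,(2/y)^{\kappa/2}\}$ for $x\le\delta$ and $y>0$. Since $\lambda-\kappa/2>-1$, dominated convergence shows that, as $x\downarrow0$,

$$\frac{\int_0^\delta e^{-\kappa v^2/(4x^2)}g(v)\,dv}{x^\kappa\zeta(1/x)}=\int_0^{\delta/x}e^{-\kappa y^2/4}\frac{g(xy)}{x^\lambda\zeta(1/x)}\,dy\to C\int_0^\infty e^{-\kappa y^2/4}y^\lambda\,dy .$$

The integral over $v>\delta$ is at most $e^{-\kappa\delta^2/(4x^2)}$ and is negligible. So $\varphi(x)$ is asymptotic to a positive multiple of $x^\kappa\zeta(1/x)$, which proves the first claim.

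As $\varphi$ is also positive, nondecreasing and bounded, $\varphi(2x)/\varphi(x)$ is bounded on $(0,\infty)$, say by $2^p$. Iteration gives the second claim. □

*Proof of Lemma 2.2.* Put $Z_N=\varphi(\nu/z)^me^{n[\Lambda(t_0)-t_0\nu]}$. Since $A_0\subset A_h$, it is enough to prove

$$E[\Phi;A_h]\le Z_Ne^{o(n)}\tilde E\Phi,\qquad P(A_0)\ge Z_Ne^{-o(n)}. \tag{A1.1}$$

By Lemma 2.1 and the inequality $y\le e^{y-1}$, for $u>0$,

$$k_N(u):=\left[\frac{\varphi(u/z)}{\varphi(\nu/z)}\right]^{m/n}\to\left(\frac u\nu\right)^{t_0\nu}\le e^{t_0(u-\nu)}. \tag{A1.2}$$

**Upper bound** By the polynomial bound in Lemma 2.1, there is $M$ such that $k_N(u)\le e^{t_0(u-\nu)}$ for all $u\ge M$ and all $N$. On $[0,M]$, with $k_N(0)=0$, the convergence in (A1.2) is uniform, because the $k_N$ are monotone and the limit is continuous. Hence $k_N(u)\le e^{t_0(u-\nu)+o(1)}$ uniformly in $u>0$.

By Markov's inequality,

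$$P(S\le x)\le E\exp\left\{\frac{\kappa m}2\Big(1-\frac{S^2}{x^2}\Big)\right\}=\varphi(x)^m .$$

Taking $x=u/z$, we get

$$P(zS\le u)\le\varphi(\nu/z)^m\,e^{nt_0(u-\nu)+o(n)}.$$

This holds uniformly over all real $u$, as the left side vanishes for $u\le0$. Condition on the $X_i$ and set $u=\bar X+h/n$. Since $E[\Phi e^{nt_0\bar X}]=e^{n\Lambda(t_0)}\tilde E\Phi$, the first bound in (A1.1) follows.

**Lower bound** We use Cramér's change of measure (10). Fix $u\in(0,\nu)$, let $x=u/z$, and define a probability measure $\hat P$ by

$$\frac{d\hat P}{dP}=e^{n[t_0\bar X-\Lambda(t_0)]}\,\varphi(x)^{-m}\exp\left\{\frac{\kappa m}2\Big(1-\frac{S^2}{x^2}\Big)\right\}.$$

Under $\hat P$, the $X_i$ are iid with the tilted density, so $\bar X\to\nu$ in probability. The variables $\xi_j=\kappa V_j^2/(4x^2)$ are also iid, and by Lemma 2.1,

$$\hat Ee^{s\xi_1}=\frac{\varphi(x/\sqrt{1-s})}{\varphi(x)}\to(1-s)^{-\kappa/2},\qquad s<1 .$$

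Convergence of moment generating functions near 0 implies convergence of moments, so the mean and variance of $\xi_1$ both tend to $\kappa/2$. The average of the $\xi_j$ is $\kappa S^2/(2x^2)$. By Chebyshev's inequality, $S/x\to1$, that is, $zS\to u$, in $\hat P$-probability.

Because $u<\nu$, it follows that for each $\epsilon>0$, with $\hat P$-probability tending to 1, the event $A_0$ occurs and

$$\frac{dP}{d\hat P}=Z_Nk_N(u)^n\exp\left\{nt_0(\nu-\bar X)+\frac{\kappa m}2\Big(\frac{S^2}{x^2}-1\Big)\right\}\ge Z_Nk_N(u)^ne^{-\epsilon n}.$$

Thus $\liminf\,[P(A_0)/Z_N]^{1/n}\ge(u/\nu)^{t_0\nu}$ by (A1.2). Letting $u\uparrow\nu$ gives the second bound in (A1.1). □

This completes the proof of Theorem 2.1.

### A2. Proofs for likelihood tests

*Proof of Proposition 3.1.* All expectations are under $P_0$. Lemma 2.2 applies, since its proof uses only condition b) and the existence of $t_0$ in the interior of $\mathcal D$.

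First, for every real $c$,

$$M_N(c):=E[e^{c\bar X}\mid A_0]\to e^{c\nu}. \tag{A2.1}$$

To see this, let $c\ne0$ and let $w$ be small and of the same sign as $c$. For large $n$, Jensen's inequality and Lemma 2.2 give

$$M_N(c)\le E[e^{wn\bar X}\mid A_0]^{c/(wn)}\le\exp\left\{c\,\frac{\Lambda(t_0+w)-\Lambda(t_0)}w+o(1)\right\}.$$

Letting $w\to0$ yields $\limsup M_N(c)\le e^{c\nu}$. The matching lower bound follows from $M_N(c)M_N(-c)\ge1$.

Next, put $U=Y_1+Y_2$, $\mu(v)=E[U\mid V_1=v]$ and $\psi(\theta,v)=\ln E[e^{\theta U}\mid V_1=v]$. Statements about $v$ are meant almost surely under the law of $V_1$.

We have $\mu(v)\to2K$ as $v\to0$. Indeed, if $f$ is symmetric, the map $(Y_1,Y_2)\mapsto(-Y_2,-Y_1)$ preserves the joint law and $V_1$ and reverses the sign of $U$, so $\mu=0$. If $f$ is bounded, then $f(y)$ and $yf(y)$ are in $L^2$, and continuity of translation in $L^2$ gives

$$\mu(v)=v+2\,\frac{\int yf(y)f(y+v)\,dy}{\int f(y)f(y+v)\,dy}\to2K .$$

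Let $0<\theta\le s$. Condition d) and the bound $|e^{\theta U}-1-\theta U|\le(\theta/s)^2e^{s|U|}$ show that $\psi(\theta,v)=\theta\mu(v)+O(\theta^2)$ uniformly for $|v|\le1$. Condition d) and Jensen's inequality show that $|\psi(\theta,v)|\le(\theta/s)(\ln L+L|v|)$ for all $v$. Given $\epsilon>0$, use the first estimate in a small neighborhood of $v=0$ and the second outside it. This gives a constant $C_\epsilon$ such that, for all small $\theta$ and all $v$,

$$|\psi(\theta,v)-2K\theta|\le\theta(\epsilon+C_\epsilon|v|). \tag{A2.2}$$

Now let $\theta=\theta_N$. The event $A_0$ is determined by the $X_i$ and $V_j$, and $N\theta^2\to0$. By (3.1) and conditioning on these variables,

$$R_N(\theta)=e^{o(1)}E\Big[\exp\Big\{n\theta\bar X+\sum_{j=1}^m\psi(\theta,V_j)\Big\}\,\Big|\,A_0\Big].$$

On $A_0$, $m^{-1}\sum_j|V_j|\le\sqrt2\,S\le\sqrt2\,\bar X/z$. Also $n\theta\to(1-\rho)T$, $m\theta\to\rho T$ and $z\to\infty$. So by (A2.2), for large $N$, the exponent differs on $A_0$ from $(1-\rho)T\bar X+2\rho TK$ by at most $(T+1)\epsilon(1+\bar X)$. Apply (A2.1) to the resulting upper and lower bounds, and let $\epsilon\downarrow0$. This gives $R_N(\theta_N)\to e^{\gamma T}$. □
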